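# How Far Does Cooperation Unravel in the Finitely Repeated Prisoners' Dilemma? The Effect of Game Length under Rare Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution among conditional cooperators in the $N$-round Prisoners' Dilemma imitates backward induction, moving the first defection earlier one round at a time. Lindgren and Verendel proved that, for fixed $N$, the defecting fixed point of the replicator-mutation dynamics is stable when the uniform mutation rate $\epsilon$ is small enough. We ask how many steps of backward induction the same dynamics completes when the game may be long. For fixed payoffs and a fully cooperative start, we answer this asymptotically as $\epsilon\to0$, uniformly in $N$. There is a critical depth $L$, proportional to $\sqrt{(N+1)/\epsilon}$, whose constant we characterise. If $N/L$ is below one by a fixed margin, the population converges to the defecting fixed point. If it is above one by a fixed margin, cooperation unravels at a steady speed for about $L$ rounds and is then abruptly restored. This sawtooth repeats for ever, and a periodic orbit of the same shape exists. As $\epsilon N$ crosses its critical value, the limiting share of cooperative rounds jumps from $0$ to $1/2$, whatever the payoffs. The sawtooth co-exists with the stable defecting fixed point, on an interval of values of $\epsilon N$, exactly when the payoffs satisfy $T+S<R+P$. We also prove a square-root bound on the average depth that holds for every initial state, game length and mutation rate.

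## 1 Introduction

Backward induction gives the same prediction for a Prisoners' Dilemma of ten rounds as for one of a million. Each step removes one more round of cooperation, and nothing in the argument limits the number of steps. Experimental subjects behave differently. They often cooperate until close to the end, and experience shifts their first defection only gradually [1, 2].

Evolutionary models let a population take these steps without any individual reasoning through them. Lindgren and Verendel [3] studied the strategies $S_k$, which cooperate conditionally for $k$ rounds, under replicator dynamics with uniform mutation. Their simulations show cooperation unravelling and, if mutation is frequent enough, returning. They proved that the defecting fixed point of a game of given length is stable at sufficiently small mutation rates. They then added "Convincer" and "Follower" strategies, and found numerically that cycles can persist as the mutation rate is lowered.

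This leaves a question about the simple strategy set itself. Every step of the unravelling leaves a defeated strategy behind, and mutation keeps it present. These strategies do well against each other, and their number grows with each step. Does the process undermine itself? If so, after how many steps, and what happens next?

We show that, for small $\epsilon$, a population starting from full cooperation can complete only about

$$L=\kappa P\sqrt{\frac{N+1}{(1-P)\epsilon}}$$

steps. Here the payoffs are normalised to $R=1$ and $S=0$. The constant is $\kappa=0.7651\ldots$ if $T\ge1+P$, and it is strictly smaller otherwise. In a longer game the defeated strategies take over at this depth, and the population returns to within a bounded number of rounds of full cooperation. We determine the asymptotic amplitude, period and shape of the resulting oscillation. We also find how small the mutation rate in the proposition of [3] has to be: in long games, the threshold is $\epsilon N=0.5854\ldots\times P^2/(1-P)$.

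Earlier analytical work on this dynamics keeps the game fixed. Without mutation, Nachbar [4] and Cressman [5] showed that cooperation disappears from interior initial states. The work closest to ours, besides [3], is Ponti's study of the Centipede game [6], whose simulations show cycles that depend on mutation and on game length. McNamara, Barta and Houston [7] showed that variation maintained by mutation can support cooperation in the finitely repeated game. For the Traveler's Dilemma, Manapat et al. [8] obtained high claims in finite populations, and Ramírez et al. [9] found them numerically in a replicator-mutator equation. The idea that mutants support each other is therefore not new. To our knowledge, the sharp thresholds, the square-root law and the proof of the cycles are.

Several of our tools are borrowed. We use the restriction of replicator dynamics to subgames [10], and the logarithmic time scale of successive invasions [11]. The constant $0.7651\ldots$ comes from a boundary value problem known from the theory of quenching [12]. The lower threshold for $T<1+P$ resembles tipping in non-autonomous systems [13].

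## 2 Evolutionary Dynamics

The stage game pays $R=1$ for mutual cooperation and $P$ for mutual defection. A lone defector gets $T$ and a lone cooperator gets $S=0$. We fix $0<P<1<T<2$ and write

$$r=1-P,\qquad b=T-1.$$

The strategy $S_j$, for $0\le j\le N$, cooperates in the first $j$ rounds as long as the opponent has not defected, and defects otherwise. We call $j$ its *level*. The score of $S_i$ against $S_j$ is

$$u(i,j)=NP+r\min(i,j)+(r+b)\mathbf 1_{i<j}-P\,\mathbf 1_{i>j}.\tag{1}$$

Let $x_j$ be the frequency of $S_j$, and put $s_j=\sum_i u(j,i)x_i$ and $s=\sum_j s_jx_j$. The dynamics of [3] is

$$\dot x_j=g_jx_j+\mu,\qquad g_j=s_j-s-\epsilon,\qquad \mu=\frac{\epsilon}{N+1}.\tag{2}$$

We measure the progress of backward induction by the *depth* $D=\sum_j(N-j)x_j$.

### 2.1 Comparing Strategies

Let $W_j=\sum_{i\ge j}x_i$, let $n_j=N-j+1$, and let $\bar s_j=\sum_{i\ge j}s_ix_i/W_j$. Equation (1) gives

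$$s_{j+1}-s_j=rW_{j+2}-bx_{j+1}-Px_j=rW_j-x_j-(r+b)x_{j+1}.\tag{3}$$

Summing the two forms, we get for $l<j$

$$s_j-s_l\ge-2,\qquad s_j-s_l\ge r\sum_{i=l}^{j-1}W_i-3W_l.\tag{4}$$

We also use two consequences of (2):

$$\frac{d}{dt}\frac{x_i}{x_j}=(s_i-s_j)\frac{x_i}{x_j}+\frac{\mu}{x_j}\Big(1-\frac{x_i}{x_j}\Big),\tag{5}$$

$$\dot W_j=W_j\sum_{l<j}x_l(\bar s_j-s_l)-\epsilon W_j+\mu n_j.\tag{6}$$

## 3 Dynamic Behaviour in Long Games

We begin with a general bound on the depth. We then introduce two critical depths, one for the defecting fixed point and one for a population that is still unravelling.

### 3.1 A Bound for All Initial States

**Proposition 1:** For every $N\ge1$, every $\epsilon>0$ and every solution of (2),

$$\limsup_{t\to\infty}\frac1t\int_0^t\sum_j(N-j)^2x_j\,dt'\le\frac{2(1+\epsilon)(2+\epsilon)}{r}\cdot\frac{N+1}{\epsilon}.$$

**Proof 1:** See Appendix A.

At a fixed mutation rate, therefore, only $O(\sqrt N)$ rounds are lost to defection on average.

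### 3.2 Two Critical Depths

The following picture motivates our definitions, and Appendix C justifies it. Suppose that $S_{k-1}$ is replacing $S_k$. Its share follows a translate of the solution $\xi_*$ of

$$\xi_*'=\xi_*(1-\xi_*)\big(P\xi_*+b(1-\xi_*)\big),\qquad \xi_*(0)=\tfrac12 .$$

Against these two residents, a strategy of higher level falls short of the mean score by

$$d(u)=P+(b-P)\,\xi_*(u)\big(1-\xi_*(u)\big).\tag{7}$$

The higher levels have frequencies of order $\mu$, and they gain from meeting each other. When they are rescaled to $z\in[0,1]$, this gain is described by the operator

$$\mathcal Gf(z)=\int_0^1\min(z,z')f(z')\,dz',$$

with strength $\lambda=r\mu(N-k)^2$.

A *barrier* for $(\lambda,d)$ is a bounded function $Y:[0,1]\times\mathbb R\to[1,\infty)$, nondecreasing in $z$ and continuously differentiable in $u$, such that

$$\partial_u\log Y\ge \frac1Y+\lambda\,\mathcal GY-d(u).\tag{8}$$

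Let $\lambda_*$ be the supremum of those $\lambda$ for which a barrier exists. It depends only on $P$ and $T$. With Dawson's integral $F(w)=e^{-w^2}\int_0^we^{y^2}dy$, put

$$\lambda_0=2P^2(\max F)^2=0.5854\ldots\times P^2 .$$

**Proposition 2:** If $T\ge1+P$, then $\lambda_*=\lambda_0$. If $T<1+P$, then $\frac9{16}\lambda_0\le\lambda_*<\lambda_0$.

**Proof 2:** See Appendix A.

The two critical depths, the time scale and the speed of unravelling are

$$L_0=\sqrt{\frac{\lambda_0}{r\mu}},\qquad L=\sqrt{\frac{\lambda_*}{r\mu}},\qquad \ell=\log\frac1\mu,\qquad v=\sum_{i\ge0}(b-ir)^+ .$$

In the next two propositions, $\delta\in(0,1/10)$ is arbitrary and $0<\epsilon<\epsilon_0(P,T,\delta)$. Neither $\epsilon_0$ nor the implied constants depend on $N$.

### 3.3 Existence of the Defecting Fixed Point

**Proposition 3:**

(a) If $N\le(1-\delta)L_0$, there is an exponentially stable fixed point $x^*$ with $x_0^*=1-O(\epsilon)$. It attracts the solution that starts from $x_0=1$.

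(b) If $N\ge(1+\delta)L_0$, every solution has $\liminf_{t\to\infty}x_0\le1-\delta P/4$. In particular, no fixed point has $x_0>1-\delta P/4$.

**Proof 3:** See Appendix B.

### 3.4 Recurring Cooperation

The following is our main result.

**Proposition 4:** Consider the solution that starts from $x_N=1$.

(a) If $N\le(1-\delta)L$, it converges to $x^*$.

(b) If $N\ge(1+\delta)L$, then $D(t)\le(1+\delta)L$ for all $t$. There are times $0=t_0<\theta_0<t_1<\theta_1<\cdots$ such that

$$\Big|\frac{v(\theta_i-t_i)}{\ell}-L\Big|\le\delta L,\qquad t_{i+1}-\theta_i=O(\ell),\qquad D(t_i)=O(1),$$

and

$$\sum_j\Big|N-j-\frac{v(t-t_i)}{\ell}\Big|\,x_j(t)\le\delta L\qquad\text{for }t_i\le t\le\theta_i.\tag{9}$$

The conclusions of (b) also hold for a nonempty open set of initial states, and for some periodic solution with period $t_1$.

**Proof 4:** See Appendices C and D.

The depth thus rises linearly from about $0$ to about $L$, and falls back in a negligible part of the cycle. Put $\beta_*=\lambda_*/r$ and $\beta_0=\lambda_0/r$.

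**Corollary:** Start from $x_N=1$, and let $\epsilon\to0$ with $\epsilon N\to\beta\in[0,\infty]$. The upper and lower long-run averages of the share of rounds with mutual cooperation both tend to

$$0\quad\text{if }\beta<\beta_*,\qquad\qquad 1-\tfrac12\sqrt{\beta_*/\beta}\quad\text{if }\beta>\beta_*.$$

**Proof:** The first case is Proposition 4(a). In the second, $(L/N)^2\to\beta_*/\beta$. Levels $i$ and $j$ cooperate for $\min(i,j)$ rounds, so by (9) the average number of such rounds is $N-L/2+O(\delta L)$. Finally, $\delta$ is arbitrary. ∎

### 3.5 Co-existence of the Fixed Point and the Cycle

If $T<1+P$, then $\beta_*<\beta_0$. When $\epsilon N$ tends to a value between them, the stable defecting fixed point co-exists with the sawtooth. If $T\ge1+P$, the two thresholds coincide.

Equation (7) explains the difference. When $b<P$, each replacement of one resident by the next briefly weakens selection against the higher levels. They can then escape at a depth where a stationary resident would have held them down.

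The Traveler's Dilemma with reward $B>1$ is always of this kind. Up to scaling and an additive constant, its payoff matrix is (1) with $P=B/(1+B)$ and $T=2P$.

## 4 Discussion and Conclusion

For conditional cooperators under rare uniform mutation, the product $\epsilon N$ decides whether an initially cooperative population completes the backward induction. Letting $\epsilon\to0$ in a fixed game gives defection, in agreement with [3]. At any fixed small mutation rate, however, a sufficiently long game has recurring cooperation, and no Convincers or Followers are needed for it. Cooperation then occupies, asymptotically, at least half of all rounds played.

Our results have limits. We have not shown that the periodic orbit is unique or stable, or that almost every initial state leads to the sawtooth. The threshold $\epsilon_0$ is not explicit, and we have no closed form for $\lambda_*$ when $T<1+P$. The analysis also relies on mutation being uniform over the levels.

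## Appendix A. The general bound and the critical constants

**Proof of Proposition 1.** Put $V=\sum_{j=1}^NW_j(1-W_j)$. By (1),

$$s_N-s=rV-P(1-x_N)-(T-2P)\sum_{i<j}x_ix_j\ge rV-\max(P,T/2)\ge rV-1 .$$

So $\log x_N$ grows at rate at least $rV-1-\epsilon$. Since it is bounded above, the upper time average of $V$ is at most $(1+\epsilon)/r$.

By (4) and (6), $\dot W_j\ge\mu n_j-(2+\epsilon)W_j$. Multiply by $1-W_j$, sum over $j$, and average over time. The left side is the derivative of a bounded function. Hence the upper average of $\mu\sum_jn_j(1-W_j)$ is at most $(2+\epsilon)(1+\epsilon)/r$. The claim follows from

$$\sum_jn_j(1-W_j)=\tfrac12\sum_l(N-l)(N-l+1)x_l .\qquad∎$$

**Proof of Proposition 2.** Let $w_0$ maximise $F$, so that $2w_0F(w_0)=1$. Let $H$ solve

$$H''=\lambda_0/H,\qquad H(1)=Pe^{-w_0^2},\qquad H'(1)=0.$$

Then $(H')^2=2\lambda_0\log(H/H(1))$. The substitution $H=H(1)e^{w^2}$ shows that $H$ reaches $P$ at distance $2PF(w_0)/\sqrt{2\lambda_0}=1$ from $z=1$. Thus $H$ decreases on $[0,1]$, with $H(0)=P$ and $H'(0)=-\sqrt{2\lambda_0}\,w_0=-P$.

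The function $\mathcal Gf$ is characterised by $(\mathcal Gf)''=-f$ and $\mathcal Gf(0)=(\mathcal Gf)'(1)=0$. Therefore $Y_0=1/H$ satisfies

$$1/Y_0+\lambda_0\mathcal GY_0=P .$$

If $b\ge P$, then $d\ge P$, and $Y_0$ is a barrier for $(\lambda_0,d)$. In all cases $d\ge\frac34P$, so $\frac43Y_0$ is a barrier for $(\frac9{16}\lambda_0,d)$. This proves the lower bounds.

For the upper bounds, put $\omega=H+(1-z)H'$. Then $\omega(0)=0$, $\omega'=(1-z)H''$ and $\omega''=-\lambda_0\omega/H^2$. So the probability density $\psi$ proportional to $\omega/H^2$ satisfies $\lambda_0\mathcal G\psi=H^2\psi$.

Let $\rho=\sqrt{\lambda/\lambda_0}$. Since $\mathcal G$ is symmetric, every $Y$ bounded above and away from zero satisfies

$$\int\psi\,(1/Y+\lambda\mathcal GY)=2\rho\int\psi H\cosh\log(\rho HY).$$

The case $Y=Y_0$, $\rho=1$ gives $2\int\psi H=P$. Using $2\cosh w\ge2+w^2$ and Jensen's inequality, we obtain

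$$\int\psi\,(1/Y+\lambda\mathcal GY)\ge\rho P+\rho H(1)I^2,\qquad I=\int\psi\log(\rho HY).\tag{10}$$

For a barrier, $I(u)$ is bounded and

$$I'\ge\rho P-d+\rho H(1)I^2 .$$

Since $d(u)\to P$ as $u\to\infty$, this forces $\rho\le1$.

If $b<P$, then $d<P$ everywhere. We must then have $\rho H(1)I^2\le(1-\rho)P$ at all times, since otherwise $I$ is unbounded forwards or backwards in time. On the other hand,

$$I(1)-I(0)\ge\int_0^1(P-d)-(1-\rho)P.$$

These two inequalities keep $\rho$ bounded away from $1$. ∎

## Appendix B. The defecting fixed point

In this appendix, $(\lambda^\circ,d^\circ,L^\circ)$ stands for either $(\lambda_0,P,L_0)$ or $(\lambda_*,d,L)$. Put

$$\gamma=\delta/3,\qquad\lambda_1=(1-\delta)\lambda^\circ,\qquad D_*=\lfloor(1-\delta)L^\circ\rfloor,\qquad z_j=1-(N-j)/D_* .$$

Fix a barrier $Y$ for $(\lambda_1,d^\circ)$, taking $Y=Y_0$ in the first case. For nondecreasing $f\ge0$ and $N-D_*\le k<j\le N$, comparison of a sum with an integral gives

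$$r\mu\sum_{i>k}(\min(i,j)-k)f(z_i)\le(1-\delta)\lambda_1\big[\mathcal Gf(z_j)+f(1)/D_*\big].\tag{11}$$

Note that $D_*\to\infty$ as $\epsilon\to0$, uniformly in $N$.

**Lemma 1:** Let $N\le D_*$. For $j\ge1$ put $w_j=x_j/(\mu x_0)$ and $Y^\alpha_j(t)=(1+\alpha)Y(z_j,t-u_0)$, where $u_0$ is a constant. Suppose that $\epsilon$ and $\sup_{t\ge t'}|d^\circ(t-u_0)-P|$ are small enough, in terms of $\delta$ and $Y$. Then for $t\ge t'$ the box $0\le w\le Y^{2\gamma}(t)$ is forward invariant, and any two solutions in it approach each other exponentially.

**Proof:** By (1) and (5), $\dot w=f(w)+e(w)$, where

$$f_j(w)=1+w_j\Big(r\mu\sum_i\min(i,j)w_i-P\Big).$$

On bounded sets, $e$ and its Jacobian are $O(\epsilon)$ in the maximum norm. This is because $1/x_0=1+\mu\sum_iw_i$, $\mu N\le\epsilon$ and $\mu N^2=O(1)$.

By (8) and (11), $\dot Y^\alpha\ge f(Y^\alpha)+\gamma/2$ for $\gamma\le\alpha\le3\gamma$. The Jacobian $f'(w)$ has nonnegative off-diagonal entries, so the flow crosses every face of the box strictly inwards.

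For a solution in the box, the vector $p=Y^{3\gamma}-w$ is bounded and has entries at least $\gamma$. The quadratic part of $f$ has nonnegative coefficients, so

$$\dot p\ge f'(w)p+\gamma/4.$$

By comparison, a solution of the variational equation that is initially bounded in modulus by $p$ stays bounded by $e^{-c(t-t')}p$, for a small $c>0$. The box is convex, and the claim follows. ∎

**Proof of Proposition 3.** (a) With $Y=Y_0$ the box does not move. By Brouwer's theorem it contains a fixed point, which must be interior. Lemma 1 shows that this point attracts the whole box, including $w=0$, exponentially.

(b) Suppose that $x_0>1-\delta P/4$ for all large $t$. Let $j=\lceil zN\rceil$, $y(z)=x_j/\mu$ and $\lambda=r\mu N^2\ge(1+\delta)^2\lambda_0$. By (1) and (5),

$$\frac{d}{dt}\log\frac{x_j}{x_0}\ge\frac1{y(z)}+\lambda\mathcal Gy(z)-P-2(1-x_0)-2\mu .$$

By (10), the quantity $\int\psi\log(x_{\lceil zN\rceil}/x_0)\,dz$ grows at rate at least $\delta P/2-2\mu>0$. But it is bounded above, which is a contradiction. ∎

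## Appendix C. The unravelling phase

From now on $Y$, $\lambda_1$, $D_*$ and $z_j$ refer to the second case of Appendix B. Put

$$h=\lfloor L/5\rfloor,\qquad K_0=\max(12,\,2\sup Y),\qquad K=\exp(500K_0^2/\lambda_*).$$

We then choose, in this order, a small $\eta$, a small $\zeta$, a large integer $m$, and a small $\epsilon_0$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $P,T,\delta$ and $Y$. The notation $o(1)$ refers to $\epsilon\to0$, uniformly in $N$, with the other choices fixed.

A state is *prepared at level* $k_0\ge\max(1,N-m)$ if

$$\sum_j|j-k_0|\,x_j\le\zeta,\qquad x_{j-1}\le4Kx_j\quad\text{for }\max(0,k_0-\ell^2)<j\le k_0 .$$

For example, the state $x_N=1$ is prepared at level $N$.

We divide a solution that starts from a prepared state into *stages* $k=k_0,k_0-1,\dots$. Put $a_j=0$ for $j>k_0$. Stage $k$ begins at time $a_{k+1}$. During this stage we write

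$$\varrho=\frac{x_{k-1}}{x_k},\qquad \xi=\frac{\varrho}{1+\varrho}.$$

Let $a_k'$ and $a_k$ be the first times at which $\varrho=\eta$ and $\varrho=1/\eta$. The stage ends at $a_k$. In stage $0$ we set $\varrho=0$, so that stage never ends.

Let $\theta$ be the first time, in a stage with $N-k\ge4h$, at which $rhW_{N-h}\ge K_0$. Also put $t^\circ=0.85L\ell/v$.

**Lemma 2:** Start from a prepared state.

(a) If $N\le(1-\delta)L$, the solution converges to $x^*$.

(b) If $N\ge(1+\delta)L$, then $\theta$ occurs in a stage with $D_*<N-k\le\lceil(1+\delta/2)L\rceil$. At every time $t\le\theta$, the current stage $k$ satisfies

$$\sum_j|j-k|x_j=O(1),\qquad W_{k-1}\ge\tfrac12,\qquad N-k=vt/\ell+O(\eta L).$$

On $[t^\circ,\theta]$ we have $\mu/2\le x_j\le2K\mu$ for all $j\ge N-3h$.

**Proof:** For $t\ge a_j$, define $y_j$ by $\dot y_j=g_jy_j+1$ and $y_j(a_j)=1$. We follow the solution up to $\theta$, for as long as the current stage $k$ satisfies

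$$\sum_{j\le k-2}(k-j)x_j\le\eta^2,\qquad \max_{j>k}y_j\le K,\qquad N-k\le2L.\tag{12}$$

Step 1 draws consequences from (12). Steps 2–5 show that (12) cannot fail first. Step 6 computes the speed.

*Step 1: growth rates.* We argue by induction over the stages. Each stage starts with $x_k\ge1/2$ and $\varrho\le2\eta^2$. By (3) and (5), $\dot\varrho\le\varrho+\mu(1-\varrho)/x_k$. Hence $a_k'-a_{k+1}\ge c\log(1/\eta)\ge1$.

The quotient $\nu_j=x_j/y_j$ satisfies $\dot\nu_j=(\mu-\nu_j)/y_j$, so

$$|x_j-\mu y_j|\le K\big(x_j(a_j)+\mu\big)e^{-(t-a_j)/K}.\tag{13}$$

For $k<j\le k_0$ we have $x_j(a_j)\le\eta$ and $t-a_j\ge j-k-1$. For $j>k_0$ we use the prepared state and $t\ge k_0-k$. Together these give

$$\sum_{j>k}(j-k)|x_j-\mu y_j|=O(\eta),\qquad W_{k+1}=O(\eta).$$

Thus $x_{k-1}+x_k=1-O(\eta)$, and the next stage starts as claimed.

Put $A_j=r\mu\sum_{i>k}(\min(i,j)-k)y_i$, which is $O(1)$. From (1) and (3),

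$$\begin{aligned}
s_j-s_k&=A_j-P(1-\xi)+O(\eta)\qquad(j>k),\\
s_{k-1}-s_k&=P\xi+b(1-\xi)+O(\eta),\\
s-s_k&=\xi\big(P\xi+b(1-\xi)\big)+O(\eta).
\end{aligned}$$

Applying (3) also to the lower levels, we obtain

$$g_j=A_j-P-(b-P)\xi(1-\xi)+O(\eta)\qquad(j>k),\tag{14}$$

$$g_{k-1-i}=b-ir+O(\xi)+O((i+1)\eta)\qquad(i\ge0).\tag{15}$$

In particular $g_j\le C$ for all $j$. For $j>k$ we have $g_j\ge-1$, and so $y_j\ge1$. There is also a constant integer $M_1>2+b/r$ such that $g_j\le-r(k-j)/2$ whenever $j\le k-M_1$.

Let $k\ge1$. Before $a_k'$ we have $\dot\varrho\ge c\varrho+\mu/2$. After $a_k'$, the derivative of $\log\varrho$ is $(1+O(\eta))(P\xi+b(1-\xi))$. So the stage lasts $O(\ell)$, and $a_k-a_k'=O(\log(1/\eta))$.

Choose $c_k$ so that $\xi_*(t-c_k)=\xi(t)$ at the time when $\xi$ is nearest to $1/2$, in the part of the stage under consideration. After $a_k'$ we then have $\xi(t)=\xi_*((1+O(\eta))(t-c_k))$. Since $u\,\xi_*'(u)$ is bounded, $\xi(t)=\xi_*(t-c_k)+O(\eta)$. Before $a_k'$ both terms are $O(\eta)$. Hence

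$$g_j=A_j-d(t-c_k)+O(\eta)\qquad(j>k).\tag{16}$$

If $k<k_0$ and $t\le a_k'$, then (16) also holds with $c_{k+1}$ in place of $c_k$, because both values of $d$ are $P+O(\eta)$. For the same reason it holds throughout stage $0$, with $c_0=c_1$.

*Step 2: the lower levels stay rare.* We use the formula

$$x_j(t)=x_j(0)e^{\int_0^tg_j}+\mu\int_0^te^{\int_\tau^tg_j}\,d\tau .\tag{17}$$

For $j\le k-M_1$ it gives

$$x_j(t)\le x_j(0)e^{-rt/2}+\frac{2\mu}{r(k-j)}.\tag{18}$$

These levels contribute at most $\zeta+2\epsilon/r$ to the sum in (12).

Now let $k-M_1<j\le k-2$ and $t\le a_k'$. Throughout $[0,t]$ we have $W_{j+2}=1-O(\eta)$, so $g_j\le g_{j+1}-r/2$ by (3). Splitting the integral in (17) at $\tau=t-\sqrt\ell$ bounds the second term by

$$e^{-r\sqrt\ell/2}x_{j+1}(t)+\mu\sqrt\ell\,e^{C\sqrt\ell}=o(1).$$

For the first term there are two cases.

- If $j+1>k_0-\ell^2$, the two conditions on a prepared state bound it by $\min(\zeta e^{Ct},4Ke^{-rt/2})=O(\zeta^c)$.
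- Otherwise $t\ge\ell^2-M_1$. Formula (17) gives $1\ge x_{j+1}(t)\ge c\mu e^{\int_0^tg_{j+1}}$, so the term is at most $C\mu^{-1}e^{-rt/2}=o(1)$.

During the rest of the stage, $x_j$ grows by a factor of at most $\eta^{-C}$. For small enough $\zeta$ and $\epsilon$, the sum in (12) therefore stays below $\eta^2/2$.

*Step 3: no escape while $N-k\le D_*$.* In stage $k$ put

$$\hat Y(z,t)=(1+\gamma)\,Y(z,t-c_{k+1})^{1-\chi}\,Y(z,t-c_k)^{\chi}.$$

Here $\chi$ rises linearly from $0$ to $1$ during the first $c\log(1/\eta)$ time units of the stage, and then stays at $1$. In the first stage we take $\chi\equiv1$. The function $\hat Y$ is continuous in $t$. By (8) and the weighted inequality of arithmetic and geometric means,

$$\partial_t\log\hat Y\ge\frac{1+\gamma}{\hat Y}+\frac{\lambda_1}{1+\gamma}\,\mathcal G\hat Y-d(t-c_k)-O\Big(\frac1{\log(1/\eta)}\Big).$$

Each $y_j$ starts below $\hat Y(z_j,\cdot)$. At a first contact, (11) and (16) would give

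$$\frac{d}{dt}\log y_j\le\frac1{\hat Y}+(1-\delta)\lambda_1\mathcal G\hat Y-d(t-c_k)+O(\eta)<\partial_t\log\hat Y,$$

which is impossible. So $y_j\le\hat Y(z_j,t)\le K_0$.

In every stage with $N-k\ge4h$, equation (13) gives

$$x_j=(1+o(1))\mu y_j\qquad(j\ge N-3h),\tag{19}$$

because $t-a_j\ge h-1$. Since $r\mu h^2\le1/25$, it follows that $\theta$ cannot occur while $N-k\le D_*$.

We can now prove (a). There $N\le D_*$, so stage $0$ is reached and (12) holds for ever. By (13), the solution eventually lies in the box of Lemma 1 with $u_0=c_1$. It then approaches the solution started from $w=0$ at that time, which converges to $x^*$ by Proposition 3(a).

*Step 4: $y_j<K$ up to time $\theta$.* Suppose that $\max_j y_j=K$ at a time $\hat t\le\theta$. By Step 3, $N-k>D_*$ at that time. The quotient $f_j=y_j/y_N$ satisfies

$$\dot f_j=\big(A_j-A_N+O(\eta)\big)f_j+(1-f_j)/y_N .$$

It starts at most at $1$, and $A_j\le A_N$, so it stays below $2$. Hence $y_N(\hat t)\ge K/2$.

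By (19) and the definition of $\theta$, we have $r\mu\sum_{j\ge N-h}y_j\le2K_0/h$ during at least $D_*-4h$ time units before $\hat t$. For $j=N-i$ with $0\le i\le h$, this gives $A_N-A_j\le2K_0i/h$. So whenever $f_j\le1$,

$$\dot f_j\ge1/K-(2/K+2K_0i/h)f_j.$$

Since $D_*-4h\to\infty$, we get $f_j(\hat t)\ge\frac14(1+KK_0i/h)^{-1}$. Summing over $i$,

$$\frac{2K_0}h\ge r\mu\sum_{j\ge N-h}y_j(\hat t)\ge\frac{r\mu h\log K}{8K_0}.$$

As $r\mu h^2\ge\lambda_*/26$, this contradicts the choice of $K$.

*Step 5: escape occurs.* Let $N\ge(1+\delta)L$, and consider the stage with $N-k=\lceil(1+\delta/2)L\rceil$. Suppose that it is completed before $\theta$, along a sequence of admissible choices with $\eta\to0$. Put

$$y(z,u)=y_{k+\lceil z(N-k)\rceil}(c_k+u),\qquad 0<z\le1,\quad|u|\le c\log(1/\eta).$$

Then $1\le y\le K$. By (16), $\partial_uy=1+gy$, where $g-(\lambda\mathcal Gy-d)\to0$ uniformly and $\lambda=(1+\delta/2)^2\lambda_*$.

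The functions $\lambda\mathcal Gy$ are uniformly bounded, uniformly Lipschitz, and nondecreasing in $z$. A subsequence converges locally uniformly to a function $A$. For every $U>0$,

$$0\le y(z,u)-\int_{u-U}^ue^{\int_w^ug}\,dw=y(z,u)\,e^{-\int_{u-U}^u1/y}\le Ke^{-U/K}.$$

Hence $y$ converges pointwise to

$$Y_\infty(z,u)=\int_{-\infty}^ue^{\int_w^u(A-d)}\,dw,$$

and $A=\lambda\mathcal GY_\infty$. We use the same formula at $z=0$. The function $Y_\infty$ takes values in $[1,K]$, is nondecreasing in $z$, and satisfies (8) with equality. It is thus a barrier with $\lambda>\lambda_*$, which is a contradiction.

*Step 6: the speed.* Let $\tau_k$ be the length of stage $k$. Take $j\le k_0-\ell^2-M_1$ such that stage $j+1$ is completed. By (18), $x_j(a_{j+M_1})=O(\mu)$, whereas $x_j(a_{j+1})\ge1/2$. The interval between these times has length $O(\ell)$, and $g_j$ is bounded on it. Variation of constants gives

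$$\max_{a_{j+M_1}\le\tau\le a_{j+1}}\int_\tau^{a_{j+1}}g_j=\ell+O(\log\ell).$$

The integral of $\xi$ over a stage is $O(\eta\ell)$. By (15), therefore,

$$\sum_{i\ge0}(b-ir)^+\tau_{j+1+i}=(1+O(\eta))\ell .$$

Summing over $j$ gives $vt=(1+O(\eta))(k_0-k)\ell+O(\ell^3)$ in stage $k$. Since $\ell^2+m=o(L)$, this is the stated formula for $N-k$.

In particular, $4h<N-k<D_*$ at time $t^\circ$. The remaining claims follow from Step 1 and (19). ∎

## Appendix D. The return to cooperation

After time $\theta$, the highest levels grow together from nearly equal frequencies. To show that they sort themselves into a prepared state, we first study the dynamics without mutation.

**Lemma 3:** Fix $k\ge1$. Consider the replicator dynamics without mutation on the levels $0,\dots,m$, with time variable $\sigma$, started from the uniform state. For large $m$ there are times $\sigma^*=\sigma^*(m)$ such that $x_0\le x_1\le\dots\le x_k$ on $[0,\sigma^*]$. As $m\to\infty$, we have $\sigma^*\to\infty$ and $\sum_j|j-k|\,x_j(\sigma^*)\to0$.

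**Proof:** Put $X_j=\int_0^\sigma x_j$, $Z_j=\sum_{i\ge j}X_i$ and $\Delta_j=\log(x_j/x_{j+1})$. By (3),

$$\Delta_j=PX_j+bX_{j+1}-rZ_{j+2},\qquad\Delta_j'=x_{j+1}\phi_j,\qquad\phi_j=Pe^{\Delta_j}+b-r\frac{W_{j+2}}{x_{j+1}}.$$

*Order of the crossings.* Let $\sigma_j=\inf\{\sigma:\Delta_j>0\}$. On $[0,\sigma_j]$, the derivative

$$(\Delta_{j-1}-\Delta_j)'=P(x_{j-1}-x_j)+b(x_j-x_{j+1})-rx_{j+1}$$

is at most $-rx_{j+1}$ whenever $\Delta_{j-1}\le\Delta_j$. It follows that

$$\Delta_{j-1}\le\Delta_j-rX_{j+1}\quad\text{and}\quad\phi_{j-1}<\phi_j\qquad\text{on }[0,\sigma_j].\tag{20}$$

In particular $\sigma_{j-1}\ge\sigma_j$.

These times are finite. Indeed, $x_j\le e^{rZ_{j+1}(\infty)}x_{j-1}e^{-PX_{j-1}}$, so downward induction gives $X_j(\infty)<\infty$ for $j\ge1$. Hence $X_0\to\infty$ and $\Delta_0\to\infty$.

*Each $\Delta_j$ turns only once.* Let $\alpha_j\le\sigma_j$ be the first time at which $\phi_j\ge0$. By (20), $\alpha_{j-1}\ge\alpha_j$. We show by downward induction that $\phi_j\ge0$ after $\alpha_j$. By the induction hypothesis, the sum

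$$W_{j+2}/x_{j+1}=e^{-\Delta_{j+1}}+e^{-\Delta_{j+1}-\Delta_{j+2}}+\cdots$$

is nonincreasing after $\alpha_j$. So $\phi_j-Pe^{\Delta_j}$ is nondecreasing there. This gives $\phi_j'\ge Px_j\phi_j$, which proves the claim.

*The crossings slow down.* At time $\sigma_j$ we have $\Delta_j=0$ and $X_j\le X_{j+1}$, so $2X_{j+1}\ge rZ_{j+2}$. Therefore

$$Z_{j+1}(\sigma_j)\ge(1+r/2)\,Z_{j+2}(\sigma_{j+1}).$$

The conditional distribution on the levels $j,\dots,m$ follows the dynamics of the $(m-j)$-round game, with $Z_j$ as its time. Hence $Z_{j+1}(\sigma_j)$ depends only on $m-j$. It is positive once $r(m-j-1)>2$, because then $\phi_j(0)<0$. So $Q_j=rX_{j+1}(\sigma_j)$ grows at least exponentially in $m-j$.

*Choice of $\sigma^*$.* By (20), $\Delta_{k-1}(\sigma_k)\le-Q_k$. Let $\sigma^*$ be the first later time at which $\Delta_{k-1}=-Q_k/2$. Then $\sigma^*<\sigma_{k-1}$, which gives the stated ordering. Up to that time $\Delta_{k-1}'\le2x_k$, so

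$$\sigma^*\ge\int_{\sigma_k}^{\sigma^*}x_k\ge Q_k/4 .$$

The minimum $\Delta_k(\alpha_k)$ is at most $-Q_{k+1}\le-\log2$. After $\sigma_k$ we therefore have $\phi_k\ge P(e^{\Delta_k}-\frac12)$, and hence $\Delta_k'\ge Px_k/2$. It follows that $\Delta_k(\sigma^*)\ge PQ_k/8$.

At time $\sigma^*$ the frequencies increase up to level $k$ and decrease after it. So $x_j\le e^{-PQ_k/8}$ for all $j\ne k$. Finally, $m^2e^{-PQ_k/8}\to0$. ∎

Put $M=\lceil8/r\rceil$, $q=1/(4M)$ and $J=N-m$. Let $\sigma^*$ be given by Lemma 3 with $k=9M$.

**Lemma 4:** In the setting of Lemma 2(b), define $t_1$ by $\int_{t^\circ}^{t_1}W_J\,dt=\sigma^*$. Then $0<t_1-\theta=O(\ell)$, and $D\le D(\theta)+O(1)$ on $[\theta,t_1]$. The state at time $t_1$ is prepared at level $J+9M$.

**Proof:** By Lemma 2, $\int_{t^\circ}^\theta W_J=O(m\mu L\ell)=o(1)$, so $t_1>\theta$. On $[t^\circ,\theta]$, levels $i,j\ge J$ have $s_i-s_j=O(m^2\mu)$ and $\mu/x_j\ge1/(2K)$. The length of this interval tends to infinity. By (5), the conditional distribution $\hat x=(x_j/W_J)_{j\ge J}$ is therefore uniform up to $o(1)$ at time $\theta$.

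Put $q_j=x_j/W_j$. At time $\theta$ we have $q_j\le4K/n_j<q$ for $N-3h\le j<J+M$, if $m$ is large. We follow the solution up to $t_1$, for as long as

$$q_j\le q\qquad\text{for }J\le j<J+M.\tag{21}$$

*Step 1: higher levels score more.* Suppose that $q_j,\dots,q_{j+M-1}\le q$. Then (3) and (4) give

$$s_{j+1}-s_j\ge\frac r2W_j,\qquad\bar s_j-s_j\ge W_j\big(rM(1-q)^{2M}-3\big)>0.\tag{22}$$

Moreover,

$$\frac d{dt}\log q_j=s_j-\bar s_j+\frac\mu{x_j}(1-n_jq_j).$$

For $j<J$, this is negative when $q_j=q$ and (22) holds. By downward induction from (21), both $q_j\le q$ and (22) hold for all $N-3h\le j\le J$.

Let $N-2h\le j\le J$ and $l<j$. As long as $rhW_{N-h}\ge12$, we have

$$\bar s_j-s_l\ge\frac r4\sum_{i=l}^{j-1}W_i.\tag{23}$$

For $l\ge N-3h$ this follows from (22). For smaller $l$, equations (4) and (22) give the lower bound $\frac r2\sum_{i=l}^{j-1}W_i-3$, and the sum is at least $hW_{N-h}\ge12/r$.

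Since $\sum_{l<j}x_lW_l\ge(1-W_j^2)/2$, equations (6) and (23) give

$$\dot W_j\ge rW_j/16\qquad\text{whenever }W_j\le1/2.\tag{24}$$

Taking $j=N-h$ shows that the condition $rhW_{N-h}\ge12$, which holds at $\theta$, persists.

*Step 2: the top levels follow Lemma 3.* All levels from $J$ upwards score equally against any lower level. Hence

$$\frac{d\hat x_j}{dt}=W_J\,\hat x_j(\hat s_j-\hat s)+\frac\mu{W_J}\big(1-(m+1)\hat x_j\big),$$

where $\hat s_j$ and $\hat s$ are the scores in the $m$-round game at the state $\hat x$.

Until $W_J=\sqrt\mu$, the integral of $W_J$ from time $\theta$ is $O(\sqrt\mu)$ by (24). The mutation term only pulls $\hat x$ towards the uniform state. So $\hat x$ is still uniform up to $o(1)$ at that moment.

From then until $t_1$, equation (24) gives $\int\mu/W_J\,dt=O(\sqrt\mu+\mu\sigma^*)$. By Gronwall's inequality, in the time $\sigma=\int_{t^\circ}^tW_J$, the distribution $\hat x$ stays within $o(1)$ of the solution of Lemma 3. The ordering in that lemma gives $q_j\le q/2+o(1)$ for $J\le j<J+M$. Thus (21) holds all the way to $t_1$.

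By (24), $W_J$ reaches $1/2$ in time $O(\ell)$, while $\sigma$ is still below $9/r$. It then stays at or above $1/2$, and the remaining time up to $t_1$ lies between $\sigma^*-9/r$ and $2\sigma^*$. In particular $t_1-\theta=O(\ell)$.

*Step 3: the final state is prepared.* For $l<j$ we have

$$\frac d{dt}\frac{x_l}{W_j}\le-(\bar s_j-s_l)\frac{x_l}{W_j}+\frac\mu{W_j}.\tag{25}$$

Take $j=J$. Once $W_J\ge1/2$, the decay rate is at least $r(J-l)/8$ by (23). At time $t_1$, therefore,

$$\sum_{l<J}(J-l)x_l\le\sup_{i\ge1}\,i\,e^{-ri(\sigma^*-9/r)/8}+16\epsilon/r .$$

Together with Lemma 3, this gives $\sum_j|j-J-9M|\,x_j\le\zeta$ when $m$ is large and $\epsilon$ is small.

For $J<j\le J+9M$, Step 2 gives $x_{j-1}/x_j\le1+o(1)$. For $N-3h<j\le J$, this ratio is at most $4K$ at time $\theta$. By (5) and (22), it cannot increase while it exceeds $1$. Since $\ell^2+m<3h$, the state is prepared.

*Step 4: the depth does not overshoot.* Write $W=W_{N-h}$. While $W_{N-2h}\le1/2$, equations (6) and (23) give

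$$\dot W\ge W(rhW/8-\epsilon)\ge rhW^2/12.$$

Since $1/W(\theta)\le rh/12$, this cannot last longer than one time unit. So $W_{N-2h}\ge1/2$ between $\theta+1$ and $t_1$.

Let $k$ be the stage at time $\theta$, and put $E=\sum_{l<k}(k-l)x_l$. Then $E(\theta)=O(1)$. On $[\theta,\theta+1]$ we have $W_{k-1}\ge e^{-3}/2$ by (4) and (6). So $\bar s_{k-1}-s_l\ge c(k-1-l)-3$ for $l<k-1$. Equation (25) with $j=k-1$ gives $E=O(1)$ on this interval.

Afterwards, (23) and (25) with $j=N-2h$ give the same bound. The claim follows, since $D\le N-k+E$ and $D(\theta)=N-k+O(1)$. ∎

**Proof of Proposition 4.** We apply the lemmas with $\delta/2$ in place of $\delta$. Part (a) is Lemma 2(a).

For (b), Lemmas 2 and 4 take any prepared state through one tooth of the sawtooth, with the stated bounds. They end at a state prepared at level $J+9M$, where $D\le m+1$. The integer $m$ depends only on $P$, $T$ and $\delta$. Iterating proves the claims for $x_N=1$ and for every other prepared state.

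The states prepared at level $J+9M$ form a compact convex set with nonempty interior in the simplex. The time $t_1$ depends continuously on the initial state, because $t^\circ$ is fixed and $W_J>0$. So $x(0)\mapsto x(t_1)$ is a continuous map of this set into itself. By Brouwer's theorem it has a fixed point, which gives the periodic solution. ∎
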